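# A decomposition method for MINLPs with $p$ univariate Lipschitz nonlinearities and accuracy exponent $3p/4+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bounded mixed-integer problems with $m$ binary variables, arbitrary linear constraints, and $p$ black-box equations with known Lipschitz constants. Schmidt, Sirvent, and Wollner proved that an approximate globally optimal point, or a proof of infeasibility, can be obtained in finitely many iterations. Let $N$ be the largest product of a Lipschitz constant and a domain width, divided by the feasibility tolerance. For univariate nonlinearities, enumeration and branching on individual nonlinearities take $N^{p-O(1)}$ steps in the worst case. We give a deterministic method with the same output guarantee and running time $2^m p^{O(p)}N^{3p/4+2}$ times a polynomial in the input size. For multivariate nonlinearities with $\ell$ arguments in total, the leading exponent is $\ell/2+p/4$ instead of $\ell$. Under the Strong Exponential Time Hypothesis, these leading exponents cannot be reduced by any constant factor. For deterministic methods that access the linear constraints through a separation oracle, this holds unconditionally.

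**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Decomposition methods · Macbeath regions · Fine-grained complexity

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60 · 52A27

## 1 Introduction

Many mixed-integer nonlinear optimization problems (MINLPs) consist of a large linear model and a few nonlinear equations that come from a simulation or a differential equation. Often, such an equation can be evaluated and has a known Lipschitz constant, but offers no further structure. A global method then has two tasks. It has to sample the nonlinearities, and it has to find a combination of sampled values that is compatible with the linear model.

The first task is the subject of classical Lipschitz optimization; see [12,20] and, for instance-dependent evaluation counts, [4]. For MINLPs, Schmidt, Sirvent, and Wollner [21] enclose the graphs of univariate nonlinearities in unions of polytopes, which are refined at the solutions of mixed-integer linear master problems. Their main theorem [21, Theorem 1] states that this process ends with an approximate globally optimal point or detects infeasibility. Extensions with worst-case iteration bounds cover implicit equations [22], multivariate nonlinearities [11], and cuts induced by general norms [9].

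These bounds count a master problem as one step and thus leave the cost of the second task open. Let $N$ be the resolution to which the nonlinearities have to be sampled, and let the $i$th of them have $l_i$ arguments. With bisection and fixed $l_i$, the bound in [11, Theorem 3.7] is $O(\sum_i N^{l_i})$ iterations. However, a single master problem may have to choose among $N^{\ell}$ combinations of pieces, where $\ell=\sum_i l_i$. We are not aware of an earlier running time bound with a smaller leading exponent for this problem class. Better bounds are known under additional structure, such as quadratic objectives with few negative eigenvalues [23] or polynomial constraints of small treewidth [6].

The contribution of this paper is to determine the leading exponent. For $p$ nonlinearities with known Lipschitz constants and bounded variables, it is
$$\kappa:=\frac{\ell}{2}+\frac p4 .$$
Theorem 1 gives the output guarantee of [21, Theorem 1] in time proportional to $N^{\kappa+\max_i l_i}$, up to logarithmic factors. The bound also contains a factor $2^m$ for the binary variables, a factor depending on $\ell$, and a polynomial in the input size. No structure of the linear constraints is required. In the univariate setting of [21], the exponent is $3p/4+1$. Branching on individual nonlinearities needs exponent at least $p-1$ (Proposition 2), which is larger for $p\ge 9$. Theorems 2 and 3 show that $\kappa$ cannot be replaced by $\theta\kappa$ for a constant $\theta<1$. The former assumes the Strong Exponential Time Hypothesis (SETH), and the latter is an unconditional oracle bound.

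Several ingredients come from other areas. Our cells are variants of Macbeath regions [17], whose stability under small shifts goes back to [8]. Hierarchies of such regions appear in [1]. The closest algorithms we know cover a convex body by cells and solve a coarse closest vector problem in each of them [2,18]. Within a cell, we use dynamic programming with trimmed lists in the spirit of [13]. The analysis uses the logarithmic Laplace transform that also underlies the entropic barrier [7]. The lower bounds combine a parity argument from [15], a digit encoding reminiscent of [5], and the grouping of Boolean variables used, e.g., in [19]. To our knowledge, the new parts are the weighted count of cells near a product of Lipschitz graphs (Lemma 4) and the instances that attain it (Lemma 7).

Section 2 states the problem, and Sect. 3 reduces it to minimizing a distance function over a finite product set. Section 4 solves this reduced problem. The main theorem follows in Sect. 5, the lower bounds in Sect. 6, and a conclusion in Sect. 7.

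## 2 Problem setting

We study
$$
\begin{aligned}
\min_x\quad & c^\top x && \text{(1a)}\\
\text{s.t.}\quad & Ax\ge b,\quad \underline x\le x\le\bar x,\quad x\in\mathbb R^n\times\{0,1\}^m, && \text{(1b)}\\
& f_i(x_{I_i})=x_{o_i},\quad i\in[p], && \text{(1c)}
\end{aligned}
$$
with rational data, finite bounds, and $[p]=\{1,\dots,p\}$. The set $I_i$ indexes the $l_i\ge1$ arguments of $f_i$, and $o_i$ is a further index. Different nonlinearities may share variables. The problem of [21] is the case $l_1=\dots=l_p=1$. We write
$$\ell=\sum_{i\in[p]}l_i,\qquad l_{\max}=\max_{i\in[p]} l_i,\qquad d=\ell+p,\qquad \kappa=\frac\ell2+\frac p4=\frac d2-\frac p4 .$$
Let $\varepsilon>0$ be a rational tolerance. Let OPT be the optimal value of (1), with $\mathrm{OPT}=+\infty$ if (1) is infeasible.

**Definition 1** A point $x$ is *$\varepsilon$-feasible* if it satisfies (1b) and $|f_i(x_{I_i})-x_{o_i}|\le\varepsilon$ for all $i\in[p]$. It is *approximate globally optimal* if, in addition, $c^\top x\le \mathrm{OPT}$. A method *solves* (1) if it returns such a point or correctly reports that (1) is infeasible.

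This is the guarantee of [21, Theorem 1]. In particular, no tolerance is allowed in the linear constraints, the integrality conditions, or the objective value.

## 3 Basic algorithmic framework

In this section, we state our assumption, discretize the nonlinearities, and describe the decomposition.

### 3.1 Assumptions

**Assumption 1** Each $f_i$ is Lipschitz continuous on $[\underline x_{I_i},\bar x_{I_i}]$ with respect to the maximum norm, with a known rational constant $L_i>0$. Its values lie within the bounds of $x_{o_i}$. An oracle evaluates $f_i$ at rational points with an error of at most $\varepsilon/64$.

Exact evaluations as in [21] are a special case. Let $S$ be the encoding length of the data, including the $L_i$ and $\varepsilon$, and set
$$N=\max\Big\{2,\ \max_{i\in[p]}\frac{L_i\|\bar x_{I_i}-\underline x_{I_i}\|_\infty}{\varepsilon}\Big\}.$$
Time is measured on a random access machine with logarithmic cost. An oracle call counts as one step and returns a rational number of length $S^{O(1)}$. In upper bounds, the constants hidden in $O(\cdot)$ are absolute. Distances refer to the maximum norm, and $\log$ is the binary logarithm.

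### 3.2 Discretization and decomposition

Let $\hat y_i$ be the oracle value of $f_i$ at $\underline x_{I_i}$. Define the affine map $T:\mathbb R^{n+m}\to\mathbb R^d$, consisting of $p$ blocks, by
$$(Tx)_i=\frac1{N\varepsilon}\big(L_i(x_{I_i}-\underline x_{I_i}),\ x_{o_i}-\hat y_i\big)\in\mathbb R^{l_i+1}.$$
In these coordinates, the $i$th equation describes the graph of a 1-Lipschitz function $F_i$. Its domain is a box in $[0,1]^{l_i}$ with lower corner $0$, and the tolerance becomes $1/N$.

Put $h_j=4^{-j}$. Let $J$ be the least integer with $h_J\le1/(8N)$, and abbreviate $h=h_J$. Then $h>1/(32N)$ and $J=O(\log N)$. For each $t\in h\mathbb Z^{l_i}$ in the domain of $F_i$, one oracle call and rounding give $y\in h\mathbb Z$ with $|y-F_i(t)|\le h$. Let $G_i\subset[-2,2]^{l_i+1}$ be the set of these pairs $(t,y)$. Thus $|G_i|\le(33N)^{l_i}$. We set
$$G=G_1\times\dots\times G_p,\qquad Z_j=\{z\in\mathbb R^d:\operatorname{dist}(z,G)\le2^{1-j}\}.$$

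**Lemma 1** *Let $x$ satisfy (1b), and let $0\le j\le J$.*

(a) *If $x$ satisfies (1c), then $\operatorname{dist}(Tx,G)\le2h$.*

(b) *If $\operatorname{dist}(Tx,G)\le3h$, then $x$ is $\varepsilon$-feasible.*

(c) *The set $Z_j\subset[-4,4]^d$ is a Cartesian product over the blocks, and $\operatorname{Vol}(Z_j)\le10^d2^{-jp}$.*

*Proof* For (a), round the arguments down to the grid. This changes each argument and each $F_i$ by at most $h$. For (b), the scaled violation is at most $3h+h+3h\le1/N$.

For (c), the inclusion and the product structure are immediate. Extend $F_i$ to a 1-Lipschitz function on $\mathbb R^{l_i}$. A point $(t,y)$ within distance $2^{1-j}$ of $G_i$ satisfies $t\in[-2,3]^{l_i}$ and $|y-F_i(t)|\le4\cdot2^{-j}+h\le5\cdot2^{-j}$. Hence the $i$th factor has volume at most $5^{l_i}\cdot10\cdot2^{-j}$. □

If we fix the binary variables and bound the objective from above, (1b) defines a polytope. Let $P$ be its image under $T$. By Lemma 1, the task is to solve
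$$\min_{z\in G}\ \varphi(z),\qquad \varphi(z):=\operatorname{dist}(z,P), \tag{2}$$
up to an error of $h$. The function $\varphi$ is convex and 1-Lipschitz. Its values and subgradients are obtained by linear programming.

We decompose (2) according to the geometry of $\varphi$. A master step covers $G$ by cells on which $\varphi$ is affine up to an error of $h$. For each cell, a subproblem minimizes this affine function over the points of $G$ in the cell. The cells may be long, thin, and oblique to the blocks, so the subproblems differ widely in cost. The analysis therefore bounds the sum of their costs.

## 4 The case of a fixed polytope

Throughout this section, $P$ is the image under $T$ of a nonempty polytope with an inequality description of length $S^{O(1)}$.

### 4.1 Cells and local norms

For $u\in\mathbb R^d$ and $0\le j\le J$, define
$$K_j(u)=\big\{w\in\mathbb R^d:\ \varphi(u+w)+\varphi(u-w)-2\varphi(u)\le h_j,\ \ \|w\|_\infty\le2^{-j}\big\}.$$
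This is a centrally symmetric convex body. We denote the norm with unit ball $K_j(u)$ by $\|\cdot\|_{u,j}$.

**Lemma 2** *The following statements hold.*

(a) *We have $2^j\|w\|_\infty\le\|w\|_{u,j}\le2\|w\|_\infty/h_j$. For $j<J$, we also have $\|w\|_{u,j}\le\|w\|_{u,j+1}\le4\|w\|_{u,j}$.*

(b) *For $g\in\partial\varphi(u)$, the function $\psi(z)=\varphi(z)-\varphi(u)-g^\top(z-u)$ satisfies $0\le\psi\le h_j$ on $u+K_j(u)$.*

(c) *If $\|v-u\|_{u,j}\le1/2$, then $\frac14\|\cdot\|_{u,j}\le\|\cdot\|_{v,j}\le4\|\cdot\|_{u,j}$.*

*Proof* The second difference $\varphi(u+w)+\varphi(u-w)-2\varphi(u)$ is convex in $w$, vanishes at $0$, and is at most $2\|w\|_\infty$. This gives (a). The function $\psi$ is convex and nonnegative, vanishes at $u$, and has the same second differences as $\varphi$. This gives (b).

For (c), first let $w\in K_j(u)$. Then $v\pm w/2\in u+K_j(u)$. By (b), the second difference at $v$ in direction $w/2$ is at most $2h_j$. Hence $w/4\in K_j(v)$.

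Conversely, let $w\in K_j(v)$. By (b) and convexity, both $\psi(v)$ and $\psi(2u-v)$ are at most $h_j/2$. Thus $\psi(v+w)+\psi(v-w)\le2h_j$. The point $u\pm w/2$ is the midpoint of $v\pm w$ and $2u-v$, so
$$\psi(u+w/2)+\psi(u-w/2)\le h_j+h_j/2 .$$
Halving the direction once more gives $w/4\in K_j(u)$. □

For rational $u$, the set $K_j(u)$ is the projection of a polytope that involves two copies of the description of $P$. We can therefore evaluate $\|\cdot\|_{u,j}$ and optimize over $K_j(u)$ by linear programming.

We use the following result of Awerbuch and Kleinberg [3]. For a compact set $K$ that spans $\mathbb R^d$, one can compute, with $O(d^2\log d)$ linear optimizations over $K$, a matrix $W$ whose columns lie in $K$ and which satisfies $K\subseteq W[-2,2]^d$. Let $W_j(u)$ be this matrix for $K_j(u)$. Its columns can be taken to be projections of vertices, so it is computed in polynomial time. Put $Q_j(u)=d\,(W_j(u)W_j(u)^\top)^{-1}$. For $w=W_j(u)t$, we have
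$$\tfrac12\|t\|_\infty\le\|w\|_{u,j}\le\|t\|_1 \tag{3}$$
and $w^\top Q_j(u)w=d\|t\|_2^2$. Consequently,
$$\|w\|_{u,j}\le\big(w^\top Q_j(u)w\big)^{1/2}\le2d\,\|w\|_{u,j}. \tag{4}$$

Given $i\in\{0,\dots,p\}$, we write $z=(z',z'')$, where $z'$ consists of the first $i$ blocks. Let $d'$ and $d''$ be the two dimensions. For a $d\times d$ matrix $Q$, let $Q'$ and $Q''$ be the corresponding principal submatrices. We define
$$\mu_{i,j}(u)=\Big(\frac{\det Q'\,\det Q''}{\det Q}\Big)^{1/2},\qquad Q=Q_j(u).$$
Empty determinants equal $1$, so $\mu_{0,j}(u)=\mu_{p,j}(u)=1$. This number measures how oblique the cell is to the splitting. It will bound the size of the $i$th list in the subproblem.

### 4.2 Counting the cells

We first construct a smooth convex function with controlled gradient whose Hessian dominates the local norms.

**Lemma 3** *For each $j$, there is a smooth, strictly convex function $\Psi:\mathbb R^d\to\mathbb R$ such that, for all $z$ and $w$,*
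$$\|\nabla\Psi(z)-z\|_\infty\le1,\qquad w^\top\nabla^2\Psi(z)\,w\ge\frac{h_j}{25d^2}\|w\|_{z,j}^2 .$$

*Proof* Let $C=\{g:\|g\|_1\le1\}$ and $\varphi^*(g)=\max_{z\in P}g^\top z$. By duality, $\varphi(z)=\max_{g\in C}(g^\top z-\varphi^*(g))$. Define
$$\Psi(z)=\frac12\|z\|_2^2+h_j\ln\int_C\exp\Big(\frac{g^\top z-\varphi^*(g)}{h_j}\Big)\,\mathrm dg .$$
Fix $z$ and put $V(g)=\varphi(z)-g^\top z+\varphi^*(g)$. This function is continuous and convex on $C$, and it attains its minimum $0$ at some $g_0$. Let $\mathbf g$ be a random vector on $C$ with density proportional to $e^{-V/h_j}$. Differentiation gives
$$\nabla\Psi(z)=z+\mathbb E\,\mathbf g,\qquad\nabla^2\Psi(z)=I+h_j^{-1}\operatorname{Cov}(\mathbf g).$$
Only the last inequality remains to be shown, and we may assume $\|w\|_{z,j}=1$. Then one of the two inequalities defining $K_j(z)$ is tight. If $\|w\|_\infty=2^{-j}$, the identity term alone contributes at least $h_j$.

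Otherwise, $\varphi(z+w)+\varphi(z-w)-2\varphi(z)=h_j$. Let $g_\pm\in C$ attain the maximum in the formula for $\varphi(z\pm w)$. Then $V(g_\pm)=\varphi(z)-\varphi(z\pm w)\pm g_\pm^\top w$, and hence
$$s:=(g_+-g_-)^\top w=h_j+V(g_+)+V(g_-).$$
By convexity, both points $g_0+(h_j/s)(g_\pm-g_0)$ lie in $\{V\le h_j\}$. Their scalar products with $w$ differ by $h_j$. Thus $w^\top g$ has range at least $h_j$ on each of the convex bodies $C_\tau=\{g\in C:V(g)\le\tau h_j\}$ with $\tau\ge1$.

The law of $\mathbf g$ is a mixture of the uniform distributions on $C_\tau$, $\tau>0$, with weights proportional to $e^{-\tau}\operatorname{Vol}(C_\tau)\,\mathrm d\tau$. Since the volume is nondecreasing in $\tau$, the values $\tau\ge1$ have total weight at least $1/e$.

By [16, Theorem 4.1], a convex body whose uniform distribution has mean zero and identity covariance lies in the Euclidean ball of radius $\sqrt{d(d+2)}$ around the origin. So the range of a linear function on any convex body is at most $2(d+1)$ times its standard deviation. The variance of a mixture is at least the average of the variances of its components. Using $d\ge2$, we obtain
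$$\operatorname{Var}(w^\top\mathbf g)\ge\frac{h_j^2}{4e(d+1)^2}\ge\frac{h_j^2}{25d^2}. \qquad\square$$

The function $\Psi$ is used only in the analysis. The next lemma is the source of the exponent $\kappa$.

**Lemma 4** *Let $0\le j\le J$ and $0<\sigma\le1/2$. Let $\mathcal U$ be a finite set of points with $\operatorname{dist}(u,G)\le2^{-j}$ such that the sets $u+\sigma K_j(u)$, $u\in\mathcal U$, are pairwise disjoint. Then, for every $i\in\{0,\dots,p\}$,*
$$\sum_{u\in\mathcal U}\mu_{i,j}(u)\le(d/\sigma)^{O(d)}\,h_j^{-\kappa}.$$
*In particular, $|\mathcal U|$ satisfies the same bound.*

*Proof* Let $H=\nabla^2\Psi$, and write $Z_j=Z'\times Z''$ according to the splitting after block $i$. For fixed $z''\in Z''$, the map $z'\mapsto\nabla_{z'}\Psi(z',z'')$ is injective and has Jacobian $H'$. By Lemmas 1(c) and 3, it maps $Z'$ into $[-5,5]^{d'}$. A change of variables, and the same argument with the two parts exchanged, give
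$$\int_{Z_j}\det H'\le10^{d'}\operatorname{Vol}(Z''),\qquad\int_{Z_j}\det H''\le10^{d''}\operatorname{Vol}(Z').$$
Here, a zero-dimensional factor has volume $1$. The Cauchy–Schwarz inequality and Lemma 1(c) yield
$$\int_{Z_j}(\det H'\det H'')^{1/2}\le\big(10^d\operatorname{Vol}(Z_j)\big)^{1/2}\le10^dh_j^{p/4}. \tag{5}$$

For $u\in\mathcal U$, let $Q=Q_j(u)$ and $E_u=\{w:w^\top Qw\le1\}$. By (4), the ellipsoids $u+\sigma E_u$ are pairwise disjoint and lie in $Z_j$. For $z\in u+\sigma E_u$, Lemma 2(c) and (4) give $\|w\|_{z,j}\ge(w^\top Qw)^{1/2}/(8d)$. Lemma 3 then implies
$$H(z)\succeq\frac{h_j}{1600d^4}\,Q ,$$
and this inequality passes to principal submatrices.

The ellipsoid $\sigma E_u$ has volume $\omega_d\sigma^d(\det Q)^{-1/2}$, where $\omega_d\ge d^{-d/2}$ is the volume of the Euclidean unit ball. Hence $u+\sigma E_u$ contributes at least
$$\omega_d\,\sigma^d\Big(\frac{h_j}{1600d^4}\Big)^{d/2}\mu_{i,j}(u)$$
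to the integral in (5). Summing over $u$ and using $\kappa=d/2-p/4$ proves the bound. The case $i=0$ bounds $|\mathcal U|$. □

### 4.3 The master step

We now compute a cover to which Lemma 4 applies. Let $\rho$ be the largest power of $1/2$ with $\rho\le1/(600d(J+1))$, and put $\sigma=\rho/200$ and $\eta=\rho h/128$.

> **Algorithm 1** Covering Method
>
> **Require:** $P$ and $G_1,\dots,G_p$.
> **Ensure:** Sets $\mathcal U_0,\dots,\mathcal U_J$ of cell centers.
>
> For $j=0,\dots,J$, start with $\mathcal U_j=\emptyset$ and do the following.
>
> 1. If $j=0$, the candidates are the points of $\frac\rho4\mathbb Z^d\cap[-2,2]^d$.
> 2. If $j\ge1$, generate one candidate for each $u\in\mathcal U_{j-1}$ and each $t\in\frac{\rho}{64d}\mathbb Z^d\cap[-8\rho,8\rho]^d$ by rounding $u+W_{j-1}(u)t$ to $\eta\mathbb Z^d$. Call $u$ its parent.
> 3. Process the candidates in any order. Add a candidate $v$ to $\mathcal U_j$ if $\operatorname{dist}(v,G)\le2^{-j}$ and $\|v-u\|_{v,j}>\rho/8$ for all $u$ that are already in $\mathcal U_j$.

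**Lemma 5** *For every $j$, Algorithm 1 has the following properties.*

(a) *For each $z\in G$, there is $u\in\mathcal U_j$ with $\|z-u\|_{z,j}\le\rho$.*

(b) *The sets $u+\sigma K_j(u)$, $u\in\mathcal U_j$, are pairwise disjoint.*

*The algorithm can be implemented in time $(d\log N)^{O(d)}N^{\kappa+l_{\max}}S^{O(1)}$.*

*Proof* (a) We use induction on $j$ and first find a candidate $v$ with $\|z-v\|_{z,j}\le\rho/2$. For $j=0$, it exists by Lemma 2(a).

For $j\ge1$, take $u\in\mathcal U_{j-1}$ from the induction hypothesis. Then $\|z-u\|_{u,j-1}\le4\rho$, so (3) gives $z=u+W_{j-1}(u)t$ with $\|t\|_\infty\le8\rho$. Round $t$ toward zero to the grid of Step 2, and let $v$ be the resulting candidate. By (3) and Lemma 2(a), each of the two roundings causes an error of at most $\rho/64$ in $\|\cdot\|_{u,j-1}$. Lemma 2(a) and (c) now give $\|z-v\|_{z,j}\le16\cdot\rho/32=\rho/2$.

This candidate passes the distance test in Step 3. Either it is accepted, or some accepted $\tilde u$ satisfies $\|v-\tilde u\|_{v,j}\le\rho/8$. In the latter case, $\|v-\tilde u\|_{z,j}\le\rho/2$, and thus $\|z-\tilde u\|_{z,j}\le\rho$.

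(b) Suppose that $v$ is accepted after $u$ and that the two sets share a point $\zeta$. Applying Lemma 2(c) twice gives $\|\zeta-u\|_{v,j}\le16\sigma$. Hence $\|v-u\|_{v,j}\le17\sigma<\rho/8$, which contradicts Step 3.

It remains to bound the time. By (b) and Lemma 4, there are $(d\log N)^{O(d)}N^\kappa$ candidates in total. They are bounded and lie in $\eta\mathbb Z^d$, so their encoding length is $S^{O(1)}$. The distance test requires one scan of each $G_i$.

For the second test of a candidate $v$ on level $j$, we search the forest given by the parent relation. Call $u\in\mathcal U_k$ *near* if $\|u-v\|_{v,k}\le1/4$. We scan $\mathcal U_0$ and descend only from near nodes.

For a near node $u$, the set $u+\sigma K_k(u)$ contains a translate of $\frac\sigma4K_k(v)$ and lies in $v+K_k(v)$. By (b), there are at most $(4/\sigma)^d$ near nodes on each level. Each node has at most $(1024d+1)^d$ children. The search therefore solves $(d\log N)^{O(d)}$ linear problems.

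Finally, we show that the search reaches every $u_j\in\mathcal U_j$ with $\|u_j-v\|_{v,j}\le\rho/8$. Let $u_{j-1},\dots,u_0$ be its ancestors. Step 2 and (3) give $\|u_{k+1}-u_k\|_{u_k,k}\le9d\rho$. If $u_{k+1}$ is near, then also $\|u_{k+1}-v\|_{v,k}\le1/4$, and two applications of Lemma 2(c) yield
$$\|u_k-v\|_{v,k}\le\|u_{k+1}-v\|_{v,k+1}+144d\rho .$$
Since $144d\rho(J+1)<1/4$, downward induction shows that all ancestors are near. □

### 4.4 The subproblems

Fix $u\in\mathcal U_J$, and let $Q=Q_J(u)$, $|w|=(w^\top Qw)^{1/2}$, and $E=\{w:|w|\le1\}$. For the splitting after block $i$, let $E'$ be the projection of $E$ onto the first $d'$ coordinates. This is the ellipsoid defined by the Schur complement of $Q''$ in $Q$, whose determinant is $\det Q/\det Q''$.

We partition $\mathbb R^{d'}$ into small *tiles*. Compute a rational factorization $Q'=M^\top\operatorname{diag}(\theta_1,\dots,\theta_{d'})M$ with unit triangular $M$, and choose rational numbers $s_k\in[\sqrt{\theta_k},2\sqrt{\theta_k}]$. Two points belong to the same tile if they have the same integer vector $(\lfloor2pd\,s_k(Mz')_k\rfloor)_k$. Each tile has volume at least $(4pd)^{-d'}(\det Q')^{-1/2}$, and any two of its points satisfy
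$$|(z'-\tilde z',0)|\le\frac1{2p}. \tag{6}$$

> **Algorithm 2** Subproblem Method
>
> **Require:** A center $u\in\mathcal U_J$ and $g\in\partial\varphi(u)$.
> **Ensure:** A point of $G\cap(u+E)$ or no point.
>
> 1. Let $\Lambda_0$ consist of the empty vector.
> 2. For $i=1,\dots,p$, form all $z'\in\Lambda_{i-1}\times G_i$ and discard those outside $u'+E'$. In each tile, keep one remaining vector with the least value of $g'^\top z'$. Let $\Lambda_i$ be the set of kept vectors.
> 3. If $\Lambda_p\ne\emptyset$, return a minimizer of $g^\top z$ over $\Lambda_p$.

**Lemma 6** *We have $|\Lambda_i|\le(16pd)^d\mu_{i,J}(u)$ for all $i$. If $z^*\in G$ satisfies $|z^*-u|\le1/2$, then Algorithm 2 returns a point $z\in G$ with $\varphi(z)\le\varphi(z^*)+h$.*

*Proof* By (6), every tile that meets $u'+E'$ lies in $u'+2E'$. This ellipsoid has volume at most $4^{d'}(\det Q''/\det Q)^{1/2}$. Dividing by the volume of a tile gives the first claim.

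For the second claim, we show by induction that there is $\zeta\in\Lambda_i$ such that $z^{(i)}=(\zeta,z^*_{i+1},\dots,z^*_p)$ satisfies
$$|z^{(i)}-z^*|\le\frac i{2p},\qquad g^\top z^{(i)}\le g^\top z^* .$$
This is clear for $i=0$. If it holds for some $i<p$, then $z^{(i)}\in u+E$. Hence $(\zeta,z^*_{i+1})$ is not discarded in the next step. Replace it by the vector kept in its tile. This does not increase the linear objective and, by (6), moves the point by at most $1/(2p)$.

Thus a point $z\in u+E\subseteq u+K_J(u)$ with $g^\top z\le g^\top z^*$ is returned. By Lemma 2(b),
$$\varphi(z)\le\varphi(u)+g^\top(z-u)+h\le\varphi(u)+g^\top(z^*-u)+h\le\varphi(z^*)+h. \qquad\square$$

**Proposition 1** *A point $z\in G$ with $\varphi(z)\le\min_G\varphi+h$ can be computed in time $(d\log N)^{O(d)}N^{\kappa+l_{\max}}S^{O(1)}$.*

*Proof* Run Algorithm 1, run Algorithm 2 for every $u\in\mathcal U_J$, and select the returned point with the least value of $\varphi$. Let $z^*$ be a minimizer of (2). By Lemma 5(a), Lemma 2(c), and (4), some center $u$ satisfies $|z^*-u|\le8d\rho\le1/2$. Lemma 6 then gives the required accuracy.

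Step 2 of Algorithm 2 is carried out by sorting according to tiles. By Lemma 6, all subproblems together take time
$$d^{O(d)}S^{O(1)}\sum_{i\in[p]}|G_i|\sum_{u\in\mathcal U_J}\mu_{i-1,J}(u).$$
The claim follows from Lemmas 4 and 5, since $|G_i|\le(33N)^{l_{\max}}$ and $h^{-1}<32N$. □

## 5 The mixed-integer case

We now restore the objective and the binary variables. For $\xi\in\{0,1\}^m$, let $Y_\xi$ be the polytope of all $x$ that satisfy (1b) and have binary part $\xi$. For $z\in G$, define
$$\operatorname{val}_\xi(z,t)=\min\{c^\top x:\ x\in Y_\xi,\ \|Tx-z\|_\infty\le t\}.$$
By the standard size bounds of linear programming [10], we can compute an integer $\Delta$ with $\log\Delta=S^{O(1)}$ and two properties. It exceeds $|c^\top x|$ on $[\underline x,\bar x]$, and it bounds the denominators of all finite values $\operatorname{val}_\xi(z,2h)$ and $\operatorname{val}_\xi(z,3h)$.

The *test* for $(\xi,\gamma)$ considers $P=T(\{x\in Y_\xi:c^\top x\le\gamma\})$. It succeeds if $P\ne\emptyset$ and the point $z$ from Proposition 1 satisfies $\varphi(z)\le3h$. Otherwise, it fails.

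> **Algorithm 3** Decomposition Method
>
> **Require:** Problem (1) and $\varepsilon>0$.
> **Ensure:** An approximate globally optimal point or a correct report of infeasibility.
>
> 1. Compute $G_1,\dots,G_p$ and $\Delta$.
> 2. For each $\xi\in\{0,1\}^m$ for which the test for $(\xi,\Delta)$ succeeds:
>    - Start with $[\gamma^-,\gamma^+]=[-\Delta,\Delta]$. Bisect until $\gamma^+-\gamma^-<\Delta^{-2}$, keeping a failed test at $\gamma^-$ and a successful test at $\gamma^+$.
>    - Let $z$ be the point found at $\gamma^+$. Record a point $x^\xi$ that attains $\operatorname{val}_\xi(z,3h)$.
> 3. Return the recorded point with the least objective value. If there is none, report that (1) is infeasible.

**Theorem 1** *Under Assumption 1, Algorithm 3 solves Problem (1). It evaluates each $f_i$ at most $(33N)^{l_i}$ times and runs in time*
$$2^m\,(d\log N)^{O(d)}\,N^{\ell/2+p/4+l_{\max}}\,S^{O(1)}.$$

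*Proof* Fix $\xi$ and put $\gamma^*=\min_{z\in G}\operatorname{val}_\xi(z,2h)$. By Lemma 1(a), every feasible point of (1) with binary part $\xi$ has objective value at least $\gamma^*$.

A successful test at $\gamma$ yields $z$ with $\operatorname{val}_\xi(z,3h)\le\gamma$. A failed test implies $P=\emptyset$ or $\min_G\varphi>2h$, and hence $\gamma^*>\gamma$. In particular, failure at $\Delta$ implies $\gamma^*=+\infty$. Then (1) has no feasible point with binary part $\xi$.

Suppose that the test at $\Delta$ succeeds. The test at $-\Delta$ fails because $P$ is empty. At the end of the bisection,
$$\operatorname{val}_\xi(z,3h)\le\gamma^+<\gamma^-+\Delta^{-2}<\gamma^*+\Delta^{-2}.$$
Distinct rational numbers with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. Therefore $c^\top x^\xi=\operatorname{val}_\xi(z,3h)\le\gamma^*$. Moreover, $x^\xi$ is $\varepsilon$-feasible by Lemma 1(b). Taking the best $\xi$ proves correctness.

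The functions are evaluated only in Step 1. There are $2^mS^{O(1)}$ tests, each with data of length $S^{O(1)}$, so Proposition 1 gives the time bound. □

**Corollary 1** *Under Assumption 1, problems with univariate nonlinearities can be solved in time $2^mp^{O(p)}N^{3p/4+2}S^{O(1)}$.*

*Proof* We have $d=2p$, $\ell=p$, and $l_{\max}=1$. For every $k\ge1$, the inequality $\log N\le kN^{1/k}$ gives $(\log N)^k\le k^kN$. Apply this with $k=O(d)$. □

## 6 Lower bounds

All instances in this section have $m=0$ and $c=0$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may now depend on $p$ and on the number of arguments.

### 6.1 Branching on individual nonlinearities

Consider a branch-and-bound method that branches on the arguments of the nonlinearities or on the indicator variables of their pieces, as in the master problem formulation of [21]. Each node retains a subset $\Gamma_i$ of the graph of $f_i$. If every nonlinearity is relaxed separately, the strongest convex relaxation at this node is $\prod_i\operatorname{conv}\Gamma_i$. The next result adapts the example of Jeroslow [15] to such methods. It does not cover cuts that couple several nonlinearities.

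**Proposition 2** *For every $p$, there are univariate instances with arbitrarily large $N$ and $S=O(\log N)$ that have no $\varepsilon$-feasible point and satisfy the following. Suppose that the product of the graphs is covered by sets $\prod_i\Gamma_i$ such that no $\prod_i\operatorname{conv}\Gamma_i$ contains a solution of the linear constraints. Then the cover has $\Omega(N^{p-1})$ members.*

*Proof* For an integer $k\ge1$, let $s$ be the most frequent coordinate sum on $\{0,2,\dots,2k\}^p$. It is attained by at least $(k+1)^p/(pk+1)$ points. Consider $t_i\in[0,2k]$ and $y_i\in[0,1]$ with
$$y_i=\operatorname{dist}(t_i,2\mathbb Z),\qquad y_i\le0,\qquad\sum_{i\in[p]}t_i=s+1 .$$
For $\varepsilon=1/(2p)$, we have $N=4pk$. There is no $\varepsilon$-feasible point because $s+1$ is odd.

Suppose that one member of the cover contains $(t,0)$ and $(\tilde t,0)$, where $t\ne\tilde t$ are points of $\{0,2,\dots,2k\}^p$ with sum $s$. Being a product set, it also contains their coordinatewise maximum, whose sum is at least $s+2$. Its convex hull then contains a point with $y=0$ and sum $s+1$, a contradiction. So each point with sum $s$ requires its own member. □

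### 6.2 Arbitrary methods

We now encode about $N^{l/2+1/4}$ discrete choices in one nonlinearity with $l$ arguments. Fix $l,p\ge1$. For $B=2^q$, set
$$R=6pB^2,\qquad L=4l+9,\qquad\varepsilon=\frac1{80p}.$$
A *label* is a pair $\nu=(a,k)$ with $a\in\{0,\dots,R-1\}^l$ and $k\in\{B,\dots,2B-1\}$. We write $a(\nu)$ and $k(\nu)$ for its components. With the first unit vector $e_1$, define
$$t(\nu)=Ra+k^2e_1,\qquad y(\nu)=\|a\|_2^2-Bk,\qquad f(t)=\max_\nu\big(y(\nu)-L\|t-t(\nu)\|_\infty\big).$$
The function $f$ is $L$-Lipschitz on $[0,R^2]^l$. For an integer $s$, consider the system
$$
\begin{aligned}
&\lambda_{i\nu}\ge0,\quad\sum_\nu\lambda_{i\nu}=1,\quad(t_i,y_i)=\sum_\nu\lambda_{i\nu}\,(t(\nu),y(\nu)),\quad f(t_i)=y_i,\qquad i\in[p],\\
&\sum_{i\in[p]}\sum_\nu\lambda_{i\nu}\,a_1(\nu)=s .
\end{aligned}\tag{7}
$$
With the bounds $\lambda_{i\nu}\le1$, $t_i\in[0,R^2]^l$, and bounds on $y_i$ that contain the range of $f$, this is an instance of (1). It has $N=2880Lp^3B^4$ and $\kappa=p(2l+1)/4$, and there are $R^lB=\Theta(B^{2l+1})$ labels. We call a tuple $(\nu_1,\dots,\nu_p)$ of labels *admissible* if $\sum_ia_1(\nu_i)=s$.

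**Lemma 7** *Every admissible tuple yields a feasible point of (7) with $\lambda_{i\nu_i}=1$ for all $i$. Conversely, for every $\varepsilon$-feasible point of (7), there is an admissible tuple with*
$$\sum_{i\in[p]}(1-\lambda_{i\nu_i})<\frac12 .$$

*Proof* The first claim requires $f(t(\nu))=y(\nu)$. For this, it suffices to show $|y(\nu)-y(\tilde\nu)|\le L\|t(\nu)-t(\tilde\nu)\|_\infty$ for all labels. If $a=\tilde a$, this follows from $B|k-\tilde k|\le|k^2-\tilde k^2|$. Otherwise, it follows from
$$\|t(\nu)-t(\tilde\nu)\|_\infty\ge\frac R2\|a-\tilde a\|_\infty,\qquad|y(\nu)-y(\tilde\nu)|\le(2l+1)R\,\|a-\tilde a\|_\infty .$$

Now take an $\varepsilon$-feasible point and fix $i$. Let $\nu_i=(a^\circ,k^\circ)$ attain the maximum in the definition of $f(t_i)$, and put $\tau_i=\|t_i-t(\nu_i)\|_\infty$. Then
$$y_i-y(\nu_i)\le-L\tau_i+\varepsilon. \tag{8}$$
Define
$$\beta=\Big(1+\frac{4a_1^\circ k^\circ}{RB}\Big)^{-1}\in\Big[\frac19,1\Big],\qquad\gamma=\frac{2\beta k^\circ}B\in\Big[\frac29,4\Big],\qquad\alpha=-\frac{2\gamma}R\,a^\circ .$$
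These satisfy $1+\alpha_1=\beta$ and $\|\alpha\|_1\le2l\gamma$. For every label $\nu=(a,k)$, expanding both sides shows
$$k^2-(k^\circ)^2+\alpha^\top\big(t(\nu)-t(\nu_i)\big)+\gamma\big(y(\nu)-y(\nu_i)\big)=\gamma\|a-a^\circ\|_2^2+\beta(k-k^\circ)^2 .$$
The right-hand side is at least $1/9$ unless $\nu=\nu_i$. Average this identity with the weights $\lambda_{i\nu}$, and use (8) together with $\gamma(L-2l)\ge2$. We obtain
$$\delta_i:=\sum_\nu\lambda_{i\nu}k(\nu)^2-k(\nu_i)^2\ \ge\ \frac{1-\lambda_{i\nu_i}}9+2\tau_i-4\varepsilon .$$
With $\delta=\sum_i\delta_i$ and $\tau=\sum_i\tau_i$, this gives
$$\delta\ge\frac19\sum_{i\in[p]}(1-\lambda_{i\nu_i})+2\tau-\frac1{20}. \tag{9}$$
Since $|\delta|\le3pB^2$, it follows that $\tau\le2pB^2$. On the other hand, the first coordinates in (7) satisfy
$$\sum_{i\in[p]}\big(t_i-t(\nu_i)\big)_1=R\Big(s-\sum_{i\in[p]}a_1(\nu_i)\Big)+\delta .$$
The left-hand side has absolute value at most $\tau$. Because $\tau+|\delta|\le5pB^2<R$, the integer in parentheses is zero. Thus the tuple is admissible and $\delta\le\tau$. Now (9) yields $\sum_i(1-\lambda_{i\nu_i})\le9/20$. □

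SETH [14] asserts that there is no $\theta'<1$ such that, for every fixed clause width, satisfiability of formulas in conjunctive normal form with $n_0$ variables can be decided in time $O(2^{\theta'n_0})$.

**Theorem 2** *Fix $l\ge1$, $0<\theta<1$, and $C\ge0$. Suppose that, for every $p$, some deterministic algorithm solves all instances of (1) with Assumption 1, $m=0$, and $l_1=\dots=l_p=l$ in time $O(N^{\theta\kappa}S^C)$. Then SETH is false.*

*Proof* Take a formula of fixed clause width with $n_0$ variables. Split the variables into $p$ groups of size at most $\lceil n_0/p\rceil$, and set $q=\lceil n_0/(p(2l+1))\rceil$. There are at least $B^{2l+1}\ge2^{\lceil n_0/p\rceil}$ labels. For each $i$, we can thus map the labels onto the assignments of group $i$.

For each clause, add to (7) the linear constraint $\sum\lambda_{i\nu}\ge1$. The sum ranges over all pairs $(i,\nu)$ for which the assignment of group $i$ given by $\nu$ satisfies the clause. Run the algorithm for each $s\in\{0,\dots,p(R-1)\}$.

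If the formula is satisfiable, one of these instances is feasible by Lemma 7, so the algorithm returns a point. Conversely, suppose that it returns a point, and take the tuple from Lemma 7. If the corresponding assignment violated a clause, the left-hand side of its constraint would be at most $\sum_i(1-\lambda_{i\nu_i})<1$. Hence the formula is satisfiable.

We have $N^\kappa=O(B^{p(2l+1)})=O(2^{n_0})$. The number of runs, the length $S$, and the cost of evaluating $f$ are each at most $2^{n_0/p}\operatorname{poly}(n_0)$. The total time is therefore
$$2^{(\theta+(C+2)/p)\,n_0}\operatorname{poly}(n_0).$$
Choose $p$, independently of the clause width, so that $\theta+(C+2)/p<1$. This contradicts SETH. □

No hypothesis is needed if the rows of $Ax\ge b$ are given by a separation oracle. For a query point, such an oracle returns a violated row or confirms that there is none.

**Theorem 3** *Fix $l,p\ge1$, and let the linear constraints be given by a separation oracle. Every deterministic method that solves (1) needs $\Omega(N^{\kappa-1/2})$ separation calls on some instances with arbitrarily large $N$. These instances have $m=0$, $l_1=\dots=l_p=l$, $O(N^{l/2+1/4})$ variables, coefficients of length $O(\log N)$, and explicitly known nonlinearities.*

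*Proof* Choose $s$ such that there are at least $(R^lB)^p/(pR)=\Omega(N^{\kappa-1/2})$ admissible tuples. For each of them, add to (7) the row
$$\sum_{i\in[p]}(1-\lambda_{i\nu_i})\ge\frac12. \tag{10}$$
By Lemma 7, there is no $\varepsilon$-feasible point, so the method reports infeasibility.

Let the oracle return a linear constraint of (7) whenever one is violated. Any other query point violates at most one row (10), because a violation forces $\lambda_{i\nu_i}>1/2$ for all $i$. If the method makes fewer calls than there are admissible tuples, some row (10) is never returned. Delete this row. All answers of the oracle remain valid, but the tuple of the deleted row now yields a feasible point. The method thus gives a wrong answer on the modified instance. □

**Remark 1** Algorithm 3 uses the linear constraints only in linear problems over one or two copies of $Y_\xi$ with polynomially many further rows and variables. By the equivalence of separation and optimization [10], it also works in the model of Theorem 3. There, $S$ counts the longest row instead of the whole system $Ax\ge b$. On the instances of Theorem 3, it makes $O(N^{\kappa+C_0l})$ separation calls for an absolute constant $C_0$. The upper and lower exponents thus differ by a term that does not depend on $p$.

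## 7 Conclusion

For bounded MINLPs with known Lipschitz constants, we strengthened the finite termination theorem of [21] to a running time bound with the same output guarantee. Each univariate nonlinearity contributes $3/4$ to the leading exponent of the inverse tolerance, and each nonlinearity with $l$ arguments contributes $l/2+1/4$. These contributions are optimal under SETH. They are also optimal, without any hypothesis, for deterministic methods in the separation oracle model.

The result is a worst-case statement, and we have not implemented the method. It enumerates the binary variables and carries a factor $d^{O(d)}$, so its advantage appears only for small tolerances. It remains open whether this factor can be reduced to $2^{O(d)}$ and whether the additive term $l_{\max}$ in the exponent is necessary.
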